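# A Pigeonhole Proof of the Worst-Case Bound for Symmetric Aggregated Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

When several models are merged into one conformal predictor, it is important to know how large the resulting prediction set can become. For Symmetric Aggregated Conformal Prediction (SACP) with $K$ regression models, Alami, Zakharia, and Ben Taieb bound its length by the spread of the point predictions plus the length of the widest individual interval at level $\alpha/K$. We prove this theorem in a few lines using the pigeonhole principle. The argument shows that every label accepted by SACP is accepted by some individual model at level $\alpha/K$. It requires no continuity, no bound on the aggregated quantile, and no assumption that the set is bounded. It also yields the best possible calibration rank in the bound.

## 1 Introduction

A prediction is far more useful when it comes with a reliable statement of its uncertainty. Conformal prediction (CP) supplies one by turning any trained model into a set-valued predictor with finite-sample coverage (Vovk, Gammerman, and Shafer 2005). When several models are available, one would like to combine them without making the set much larger.

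Alami, Zakharia, and Ben Taieb (2025) introduced SACP for this purpose. The method normalizes each model's nonconformity scores (NCS), merges them, and calibrates the merged score. Its coverage follows from the usual exchangeability argument. The harder result, which their appendix calls the main theorem, is a worst-case bound on the length of the set.

The apparent difficulty is that the normalization, and hence the acceptance threshold, changes with the candidate label. The original proof therefore studies the test score and the threshold as functions of the label, and uses two comparison curves to locate their crossing points. This takes four lemmas, two propositions, and a division into four cases. It is carried out on the event that the set is bounded. We know of no other proof, which leads to two questions: *Must the threshold be analyzed at all? And which properties of the aggregator does the bound use?*

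We fix a single candidate label and count the calibration points that support it. Our contributions are the following:

- We give a **short, self-contained proof of the worst-case bound** in its full generality. Boundedness of the set is part of the conclusion.
- We obtain the bound from a **set inclusion** that holds for arbitrary nonnegative scores, including those used in classification.
- We show that the same count covers non-additive aggregators and gives the **optimal calibration rank**.

## 2 Background

Fix $K>1$ trained predictors $\hat\mu^{(1)},\dots,\hat\mu^{(K)}$, calibration pairs $(X_i,Y_i)_{1\le i\le n}$, and a test input $X_{\rm test}$. Labels lie in a Borel set $\mathcal Y\subseteq\mathbb R$, and $|\cdot|$ applied to a set denotes its length (Lebesgue measure). Predictor $k$ has an NCS $s^{(k)}\ge0$, and we write

$$
s_i^{(k)}=s^{(k)}(X_i,Y_i),\qquad s_{\rm test}^{(k)}(y)=s^{(k)}(X_{\rm test},y).
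$$

The *absolute residual* NCS is $s^{(k)}(x,y)=|y-\hat\mu^{(k)}(x)|$. Order statistics of $n$ numbers are written $V_{(1)}\le\dots\le V_{(n)}$, with $V_{(0)}=-\infty$ and $V_{(n+1)}=+\infty$. We omit $X_{\rm test}$ from the notation for prediction sets.

**Conformal prediction.** The set of predictor $k$ at level $\beta\in(0,1)$ is

$$
\mathcal C^k_\beta=\{y\in\mathcal Y: s^{(k)}_{\rm test}(y)\le \hat Q^k_\beta\},
\qquad
\hat Q^k_\beta=s^{(k)}_{(\lceil(1-\beta)(n+1)\rceil)}.
$$

**The SACP method.** For a candidate label $y$, the scores of predictor $k$ are divided by their mean

$$
D_k(y)=\frac1{n+1}\Big(\sum_{i=1}^n s_i^{(k)}+s_{\rm test}^{(k)}(y)\Big).
$$

If all these scores vanish, we set $D_k(y)=1$, so that $D_k(y)>0$ always. An aggregator $f:\mathbb R_+^K\to\mathbb R$ then gives the merged scores

$$
F_i(y)=f\Big(\big(s_i^{(k)}/D_k(y)\big)_{k\le K}\Big),
\qquad
F_{\rm test}(y)=f\Big(\big(s_{\rm test}^{(k)}(y)/D_k(y)\big)_{k\le K}\Big).
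$$

According to whether large or small values signal nonconformity, the SACP set is

$$
\begin{aligned}
\mathcal C_\alpha^{f,\uparrow}&=\{y\in\mathcal Y:F_{\rm test}(y)\le F_{(\lceil(1-\alpha)(n+1)\rceil)}(y)\},\quad\text{or}\\
\mathcal C_\alpha^{f,\downarrow}&=\{y\in\mathcal Y:F_{\rm test}(y)\ge F_{(\lfloor\alpha(n+1)\rfloor)}(y)\}.
\end{aligned}
$$

**Theorem 2.1 (Coverage; Alami et al. 2025).** *Let $f$ be fixed and measurable, and let $\alpha\in(0,1)$. If the calibration pairs and $(X_{\rm test},Y_{\rm test})$ are exchangeable, then each of the two SACP sets contains $Y_{\rm test}$ with probability at least $1-\alpha$.*

We include the standard proof for completeness and claim no novelty for it. The remaining results are deterministic and do not use this theorem.

## 3 Our Counting Argument

We first restate the definitions as counts. Put

$$
m_\beta=\lfloor\beta(n+1)\rfloor .
$$

Since $\lceil(1-\beta)(n+1)\rceil=n+1-m_\beta$, an upper quantile at level $\beta$ is the $m_\beta$-th largest calibration value. A number is at most the $m$-th largest value exactly when at least $m$ values are greater than or equal to it. Thus, for $y\in\mathcal Y$, with or without ties,

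$$
y\in\mathcal C^k_\beta\iff\#\{i\le n: s_i^{(k)}\ge s_{\rm test}^{(k)}(y)\}\ge m_\beta, \tag{1}
$$

$$
y\in\mathcal C^{f,\uparrow}_\alpha\iff\#\{i\le n: F_i(y)\ge F_{\rm test}(y)\}\ge m_\alpha. \tag{2}
$$

Likewise, $y\in\mathcal C_\alpha^{f,\downarrow}$ means that $F_i(y)\le F_{\rm test}(y)$ for at least $m_\alpha$ indices. Hence $\mathcal C_\alpha^{f,\downarrow}=\mathcal C_\alpha^{-f,\uparrow}$.

### 3.1 Theoretical analysis

These restatements are the only preparation needed. Complete proofs appear in Appendix A.

**The aggregating function.** We use the class considered by Alami et al., without their continuity requirement.

**Definition 3.1.** An *aggregating function* is a map $\Phi(\mathbf x)=\sum_{k=1}^K\phi(x_k)$, where $\phi:\mathbb R_+\to\mathbb R$ is strictly monotonic. Its prediction set $\mathcal C_\alpha^\Phi$ is $\mathcal C_\alpha^{\Phi,\uparrow}$ if $\phi$ increases and $\mathcal C_\alpha^{\Phi,\downarrow}$ if $\phi$ decreases.

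**Remark 1.** Alami et al. impose strictness just before their definition and use it in their proof. It cannot be dropped, since a constant $\phi$ accepts every label.

**The length of the prediction set.** Denote the spread of the point predictions by

$$
\Delta_{\rm test}=\max_k\hat\mu^{(k)}(X_{\rm test})-\min_k\hat\mu^{(k)}(X_{\rm test}).
$$

**Theorem 3.2 (Worst-case bound).** *Let $\Phi$ be an aggregating function and let $\alpha\in[\frac K{n+1},1)$. For any nonnegative NCS,*

$$
\mathcal C_\alpha^\Phi\subseteq\bigcup_{k=1}^K\mathcal C^k_{\alpha/K}. \tag{3}
$$

*For the absolute residual NCS, it follows that*

$$
|\mathcal C_\alpha^\Phi|\le\Delta_{\rm test}+\max_k|\mathcal C^k_{\alpha/K}|. \tag{4}
$$

Inequality (4) is the theorem of Alami et al. The reason for (3) is as follows. If a label is accepted, then $m_\alpha$ calibration points score at least as high as it does after merging. Each of these points must score at least as high under some single model. One model therefore accounts for a $1/K$ share of them, which is enough for that model to accept the label at level $\alpha/K$.

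### 3.2 A sharper bound

After a possible change of sign, the proof uses only one property of the aggregator:

$$
u_k<v_k\ \text{ for every }k\quad\Longrightarrow\quad f(\mathbf u)<f(\mathbf v). \tag{5}
$$

The proof also rounds $m_\alpha/K$ down, although the pigeonhole principle permits rounding up. These two observations give a refinement.

**Proposition 3.3.** *Let $f:\mathbb R_+^K\to[-\infty,+\infty]$ satisfy (5), let $\alpha\in[\frac1{n+1},1)$, and put*

$$
r=\lceil m_\alpha/K\rceil,\qquad \alpha^*=\frac r{n+1}.
$$

*Then both conclusions of Theorem 3.2 hold for $\mathcal C_\alpha^{f,\uparrow}$, with $\alpha^*$ in place of $\alpha/K$.*

Since $r\ge m_{\alpha/K}$, we have $\mathcal C^k_{\alpha^*}\subseteq\mathcal C^k_{\alpha/K}$, so this bound is never weaker.

**Remark 2.** Condition (5) holds for the minimum, the maximum, $\sum_kx_k^p$ with $p>0$, and $-\sum_kx_k^p$ with $p<0$ (taking $0^p=+\infty$). Up to sign, these are the nonconstant aggregators searched by SACP++, the adaptive variant of Alami et al. The length bound holds for all of them simultaneously, and hence for one chosen from the data. Theorem 2.1, by contrast, concerns a fixed aggregator.

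## 4 Related Work

The closest work is that of Alami et al. (2025), to whom the method and inequality (4) are due. Our pigeonhole step is a form of the union bound that they use to control the quantile of a sum. They also use the sign change for decreasing $\phi$, and they compare two sums term by term at the crossing point of their auxiliary curves. Our contribution is to make that comparison directly between the test point and each calibration point. The union bound then finishes the argument, and no analysis in the variable $y$ remains.

Union bounds for quantiles are classical in the study of sums with given marginals (Makarov 1981; Rüschendorf 1982). Embrechts, Liu, and Wang (2018) prove a general family of such inequalities, in which the tail levels add. We use none of these results.

In CP, dividing the level among several sets is a familiar way to make their *intersection* valid (Lei et al. 2018). Xu et al. (2025) optimize this division, and Li et al. (2026) allocate counts of calibration points across stages. Other methods merge sets by voting (Gasparin and Ramdas 2024), or take a union by design to obtain coverage under several distributions (Yang and Jin 2026). In (3), the union serves as an outer bound for a set that was built from merged scores.

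## 5 Examples and Discussion

Two examples show that the bounds are sharp. Both use absolute residuals, $\mathcal Y=\mathbb R$, and $\hat\mu^{(k)}(X_{\rm test})=0$ for every $k$, so that $\Delta_{\rm test}=0$. Any array of calibration residuals can be realized by choosing distinct inputs and prescribing the predictors' values on them.

**Equality.** Suppose that every calibration residual equals $1$. The denominators $D_k(y)$ coincide, and every aggregating function gives $\mathcal C_\alpha^\Phi=[-1,1]=\mathcal C^k_{\alpha/K}$. Thus (4) is an equality.

**Optimality of the rank.** Let $r$ be as in Proposition 3.3, and assume $Kr\le n$. Choose disjoint blocks $B_1,\dots,B_K$ of $r$ calibration indices each. Give predictor $k$ residual $1$ on $B_k$ and residual $\varepsilon\in(0,1)$ elsewhere. The denominators again have a common value $D(y)$.

Take $\phi(x)=x^p$ with $p>0$. Each of the $Kr\ge m_\alpha$ indices in the blocks has $F_i(y)\ge D(y)^{-p}$, while $F_{\rm test}(y)=K|y|^pD(y)^{-p}$. By (2) and Proposition 3.3,

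$$
[-K^{-1/p},K^{-1/p}]\subseteq\mathcal C_\alpha^\Phi\subseteq[-1,1]=\mathcal C^k_{\alpha^*}.
$$

The bound is therefore approached as $p\to\infty$.

At any level $\beta$ with $m_\beta>r$, however, every individual interval has length $2\varepsilon$. Letting $\varepsilon\to0$ shows that no higher rank can replace $r$. This remains true for the plain sum ($p=1$), even if the bound is multiplied by a constant. When $K$ divides $m_\alpha$, we have $r=m_{\alpha/K}$, so the rank used by Alami et al. is already optimal.

## 6 Conclusion

The worst-case bound for SACP follows from one application of the pigeonhole principle. The label-dependent normalization causes no difficulty, because it cancels whenever two scores of the same model are compared at the same label. The argument extends to classification and to non-additive aggregators, and it gives the optimal rank. Our second example uses models that err on disjoint parts of the data, so better guarantees will require assumptions on how the models' errors overlap.

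## Appendix A. Proofs of results

### Proof of Theorem 2.1

Since $\mathcal C_\alpha^{f,\downarrow}=\mathcal C_\alpha^{-f,\uparrow}$, it suffices to treat $\mathcal C_\alpha^{f,\uparrow}$. Take $y=Y_{\rm test}$ and write $F_{n+1}=F_{\rm test}$. Permuting the $n+1$ pairs leaves every $D_k$ unchanged, so $F_1,\dots,F_{n+1}$ are exchangeable.

Call an index $j$ *extreme* if fewer than $m_\alpha$ other indices $i$ satisfy $F_i\ge F_j$. Considering an extreme index with the smallest score shows that at most $m_\alpha$ indices are extreme. By (2), coverage fails exactly when $n+1$ is extreme. By exchangeability, this has probability at most $m_\alpha/(n+1)\le\alpha$. ∎

### Proof of Theorem 3.2

Replacing $\phi$ by $-\phi$ if necessary, assume that $\phi$ is strictly increasing.

*The inclusion.* Let $y\in\mathcal C_\alpha^\Phi$. By (2), at least $m_\alpha$ indices $i$ satisfy

$$
\sum_{k=1}^K\phi\!\left(\frac{s_i^{(k)}}{D_k(y)}\right)\ \ge\ \sum_{k=1}^K\phi\!\left(\frac{s_{\rm test}^{(k)}(y)}{D_k(y)}\right).
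$$

For each such $i$, some $k$ has $s_i^{(k)}\ge s_{\rm test}^{(k)}(y)$, since otherwise every term on the left would be strictly smaller than its counterpart on the right. By the pigeonhole principle, a single $k$ works for at least $m_\alpha/K$ indices. Now $m_\alpha/K\ge m_{\alpha/K}$, because $Km_{\alpha/K}$ is an integer not exceeding $\alpha(n+1)$. Hence $y\in\mathcal C^k_{\alpha/K}$ by (1), which proves (3).

*The length.* For absolute residuals, $\mathcal C^k_{\alpha/K}=I_k\cap\mathcal Y$, where $I_k$ is the closed interval with center $\mu_k=\hat\mu^{(k)}(X_{\rm test})$ and radius $\hat Q^k_{\alpha/K}$. The radii are finite because $\alpha\ge K/(n+1)$. Let $I_j$ have the largest radius, $R$. Every $I_k$ lies in

$$
J=\big[\min_k\mu_k-R,\ \max_k\mu_k+R\big],
$$

and $|J\setminus I_j|=\Delta_{\rm test}$. By (3), $\mathcal C_\alpha^\Phi\subseteq(J\setminus I_j)\cup\mathcal C^j_{\alpha/K}$, which gives (4). ∎

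### Proof of Proposition 3.3

Let $y\in\mathcal C_\alpha^{f,\uparrow}$. By (2), at least $m_\alpha$ indices satisfy $F_i(y)\ge F_{\rm test}(y)$. By (5), each of them has $s_i^{(k)}\ge s_{\rm test}^{(k)}(y)$ for some $k$. A single $k$ works for at least $\lceil m_\alpha/K\rceil=r=m_{\alpha^*}$ indices, so $y\in\mathcal C^k_{\alpha^*}$ by (1).

Since $1\le r\le n$, the quantiles $\hat Q^k_{\alpha^*}$ are finite. The length step of the preceding proof therefore applies with $\alpha^*$ in place of $\alpha/K$. ∎
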